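\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CRB}{\mathrm{CRB}}
\newenvironment{pfof}[1]{\par\vspace{1ex}\noindent{\itshape Proof of #1:}\ }
{\hfill$\square$\par\vspace{1ex}}

\begin{document}
\title{Competing with the Best Experiment in Frequency Response Estimation from Non-Steady-State Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best experiment for identifying a linear system depends on the system itself. This paper bounds the cost of not knowing it when the goal is the frequency response at $n_f$ frequencies, the input energy is limited, and the output noise is white Gaussian with known variance. The benchmark is the Cram\'er--Rao bound of the best length-$T$ experiment, which starts from rest, may use feedback, and is designed for the true system. We analyze a fixed sinusoid or flat periodic multisine, followed by one regularized least-squares problem per frequency. For every minimal single-input single-output system with no pole at the frequency of interest, $(1+\delta)(T+P)$ samples give a root-mean-square error within a factor $C_0\delta^{-6}\sqrt{n_f}$ of the benchmark. Here $0<\delta\le1$, $P$ is at most one input period, and $C_0$ is universal. The result holds at every noise level and for every unknown initial state, without stability, pole separation, or knowledge of the order. No procedure, even an adaptive one, improves the order $\sqrt{n_f}$ or replaces $1+\delta$ by a factor below one. For multivariable systems started from rest, a similar bound holds with $2T$ in place of $T$ and a factor depending on the numbers of inputs and outputs.
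\end{abstract}

\section{Introduction}

Measuring a frequency response function (FRF) requires choosing both an input and an estimator \cite{PS}. Classical experiment design selects the input that minimizes a Cram\'er--Rao bound (CRB) \cite{GP}, but this bound depends on the unknown system. The usual remedies are worst-case design over a prior set \cite{Rojas} and adaptive design \cite{GHH}. For certain properties, such as the static gain, suitable inputs are also known to make the variance insensitive to model complexity \cite{MH}. These results concern the limit of long records.

Finite-sample theory has removed part of this restriction. Instance-optimal adaptive designs exist for fully observed states, after a system-dependent burn-in time \cite{WSJ}. For FRFs, \cite{Tsiamis} analyzes the empirical transfer function estimate under strict stability, with a transient term proportional to a weighted norm of the impulse response, while \cite{HS} exploits low order when noisy FRF samples are given. These guarantees do not describe what is achievable before a slow system has settled.

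Methods based on Willems' fundamental lemma are aimed at such records, and recover the FRF exactly from noise-free transient data \cite{MO,Meijer}. Damjanovic, van Heusden, and Simpson-Porco \cite{DHS} treat noise in this framework through distributionally robust optimization (DRO). They bound the FRF error by the optimal DRO cost times a constant $\gamma_m$. The size of $\gamma_m$ is not quantified, and the bound is not compared with what other estimators or experiments could achieve.

This leaves a basic question. Suppose that an expert who knew the system could design a short experiment with a given CRB. How much longer must one measure without that knowledge? The answer might be expected to deteriorate with the order, with the clustering of the poles, or at low signal-to-noise ratios, where nonlinear estimators often depart from the CRB.

\medskip
\emph{Contributions:} For white Gaussian output noise of known variance, we show that none of these effects occurs. In the single-input single-output (SISO) case, a flat multisine of length $(1+\delta)(T+P)$ comes within a factor $O(\delta^{-6}\sqrt{n_f})$ of the best experiment of length $T$, from any initial state (Theorem~\ref{thm:siso}). Here $n_f$ is the number of excited frequencies and $P$ is the time needed to separate them. A multivariable version holds from rest, with $2T$ in place of $T$ and no dependence on the state dimension (Theorem~\ref{thm:mimo}). The factor $\sqrt{n_f}$ is unavoidable (Theorem~\ref{thm:lines}), and the SISO length factor cannot be taken below one (Theorem~\ref{thm:length}).

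The estimator modifies that of \cite{DHS} by using a depth of about half the record and explicit frequency weights. Fitting a small-norm filter to the data is an established idea in adaptive denoising \cite{JN,Ostrovskii} and sequence extrapolation \cite{SAB}, and benefits of deep Hankel matrices are shown in \cite{Lawrence}. The new step is to derive the existence of good filters from the CRB of an \emph{arbitrary} experiment. In the SISO case, duality gives a polynomial with a double zero at each pole, and we construct an approximate square root of it with half the degree. This uses the classical idea of discretizing a logarithmic potential \cite{ST}.

\smallskip
\emph{Organization:} Section~\ref{sec:data} describes the data and Section~\ref{sec:bench} the benchmark. Section~\ref{sec:main} states the main results, Section~\ref{sec:case} gives examples, and Section~\ref{sec:end} concludes. Proofs are in the Appendix.

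\smallskip
\emph{Notation:} $\T$ is the unit circle, $\|\cdot\|$ is the Euclidean or spectral norm, and $(\cdot)^*$ is the conjugate transpose. A scalar or vector polynomial is written $G(\zeta)=\sum_kG_k\zeta^k$. Time indices start at zero. The symbol $C_0$ denotes a universal constant, and $x\lesssim y$ means that $x$ is at most a universal constant times $y$.

\section{Identification with Non-Steady-State Data}\label{sec:data}

Let
\begin{equation}\label{eq:sys}
\Sigma:\quad x_{t+1}=Ax_t+Bu_t,\quad y_t=Cx_t+Du_t+e_t
\end{equation}
be a real minimal system with $n\ge1$ states, $n_u$ inputs, and $n_y$ outputs. Its transfer function is $H(\zeta)=C(\zeta I-A)^{-1}B+D$. The matrices and the order $n$ are unknown, and $A$ need not be stable. Unless stated otherwise, all noise samples are independent $\mathcal N(0,\sigma^2)$. Every point $z\in\T$ at which $H$ is estimated is assumed not to be a pole.

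\subsection{Excitation and Repeated Records}

\begin{assumption}[Excitation]\label{ass:input}
We are given a set $\mathcal Z\subset\T$ of $n_f$ points, an integer $P\ge0$, and a real signal $s$ with $\sum_{t<N}s_t^2\le N$ for all $N>P$. For each $z\in\mathcal Z$ there is a polynomial $c$ of degree at most $P$ such that
\begin{equation}\label{eq:line}
\sum_lc_ls_{t+l}=z^t\quad(t\ge0),\qquad \max_{\T}|c|\le4\sqrt{n_f}.
\end{equation}
\end{assumption}

Two standard signals satisfy this assumption.

\emph{A sinusoid.} Let $s_t=\cos\omega t$ and $z=e^{j\omega}$. If $\omega\in\{0,\pi\}$, take $P=0$ and $c=1$. If $0<\omega<\pi$, take $P=\lceil\pi/(6\min\{\omega,\pi-\omega\})\rceil$, so that $|\sin P\omega|\ge1/2$, and $c(\zeta)=2(\zeta^P-\bar z^P)/(z^P-\bar z^P)$.

\emph{A flat multisine.} Let $s_t=n_f^{-1/2}\sum_m\cos(\omega_mt+\varphi_m)$ with distinct $\omega_m\in(0,\pi)$, where the numbers $e^{j\omega_m(P+1)}$ all equal $1$ or all equal $-1$. Then $s_t^2$ has period $P+1$ and mean $1/2$. For $z=e^{j\omega_m}$, take $c(\zeta)=2\sqrt{n_f}\,e^{-j\varphi_m}(P+1)^{-1}\sum_{l\le P}(\bar z\zeta)^l$.

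We apply $s$ to each input in turn for $N>P$ samples, repeat this $Q\ge1$ times, and average over the repetitions. Placing the $n_u$ averaged records side by side gives
\begin{equation}\label{eq:data}
X_{t+1}=AX_t+Bs_t,\qquad Y_t=CX_t+Ds_t+E_t,
\end{equation}
where $E_t\in\R^{n_y\times n_u}$ is the averaged noise.

\begin{assumption}[Initial States]\label{ass:state}
Either $n_u=1$, in which case the initial states are arbitrary and may vary between repetitions, or all records start from rest.
\end{assumption}

In both cases $X_0=\phi(A)B$ for a scalar polynomial $\phi$, by controllability when $n_u=1$. A common unknown initial state can be reduced to rest by subtracting records taken with $s$ and $-s$.

\subsection{Noise-Free Recovery of the FRF}

\begin{definition}[Annihilators]
A row polynomial $F$ is a left annihilator if $\sum_iF_iCA^i=0$. A column polynomial $G$ is a right annihilator if $\sum_kA^kBG_k=0$.
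\end{definition}

Both properties are preserved under multiplication by scalar polynomials. In the SISO case, every multiple of $a(\zeta):=\det(\zeta I-A)$ has both.

Fix $z\in\mathcal Z$, a direction $v\in\C^{n_u}$, and the depth
\[
L:=\lfloor(N-P+1)/2\rfloor.
\]
Let $\mathcal G(v)$ be the set of column polynomials $G$ of degree at most $N-L$ such that
\[
\sum_ks_{i+k}G_k=z^iv,\qquad 0\le i<L.
\]
It contains $cv$. For $G\in\mathcal G(v)$ and $h\in\C^{n_y}$, define the residual
\[
r_i(h,G):=\sum_kY_{i+k}G_k-z^ih,\qquad 0\le i<L.
\]
The equations $r=0$ are the time-domain counterpart of those in \cite{Meijer,DHS}. The next lemma records why they determine $H(z)v$ in the absence of noise.

\begin{lemma}\label{lem:exact}
Let Assumptions~\ref{ass:input} and~\ref{ass:state} hold, and let $E=0$.
\begin{enumerate}
\item[(i)] If $F$ is a left annihilator of degree less than $L$ and $G\in\mathcal G(v)$, then $\sum_iF_ir_i(h,G)=F(z)(H(z)v-h)$.
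\item[(ii)] If $G$ is a right annihilator of degree less than $L$ with $G(z)=v$, then $cG\in\mathcal G(v)$ and $r(H(z)v,cG)=0$.
\end{enumerate}
\end{lemma}

\section{Setup for the Comparison: Experiments and Cram\'er--Rao Bounds}\label{sec:bench}

An \emph{experiment of length $T$} consists of $n_uQ$ runs of \eqref{eq:sys} from rest, each with $T$ samples and $\sum_{t<T}\|u_t\|^2\le T$. Inputs may be randomized and may depend on all earlier measurements.

Perturbing $\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ in a direction $\Theta$ changes $H$, to first order, by
\begin{equation}\label{eq:tangent}
\dot H(\zeta)=\begin{bmatrix}C(\zeta I-A)^{-1}&I\end{bmatrix}\Theta
\begin{bmatrix}(\zeta I-A)^{-1}B\\ I\end{bmatrix}.
\end{equation}
Let $\dot h$ be the impulse response of $\dot H$. For real $\Theta$, the Fisher information in this direction is
\[
\mathcal I(\Theta)=\sigma^{-2}\,\E\sum_{\rm runs}\sum_{t<T}\|(\dot h*u)_t\|^2.
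\]

\begin{definition}[Best-Experiment Bound]
The CRB of an experiment at $z$ is the least $b\in[0,\infty]$ such that $\|\dot H(z)\|^2\le b\,\mathcal I(\Theta)$ for all real $\Theta$. Its infimum over all experiments of length $T$ is $\CRB_T^\star(z)$.
\end{definition}

For a SISO system, $b$ is the largest eigenvalue of the usual Cram\'er--Rao matrix of $(\Re H(z),\Im H(z))$. The benchmark uses the true order, and the experiment may be chosen separately for each $\Sigma$ and each $z$.

Write $\|\dot h\|_{1,T}:=\sum_{t<T}\|\dot h_t\|$. Let $\Gamma_T\in[1,\infty]$ be the least constant such that
\begin{equation}\label{eq:Gamma}
\|\dot H(z)\|\le\Gamma_T\|\dot h\|_{1,T}\quad\text{for all complex }\Theta.
\end{equation}
This number limits every experiment, and the limit also applies to biased estimators.

\begin{proposition}[Lower Bounds]\label{prop:lower}
\leavevmode
\begin{enumerate}
\item[(i)] $\CRB_T^\star(z)\ge\sigma^2\Gamma_T^2/(4n_uQT)$.
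\item[(ii)] Let $0<\Gamma\le\Gamma_T$ be finite. For all small $\sigma$ there is an order-$n$ system $\Sigma'$, tending to $\Sigma$ as $\sigma\to0$, with the following property. For every experiment of length $T$, every estimator of $H(z)$ has mean error at least $\sigma\Gamma/(32\sqrt{n_uQT})$ at $\Sigma$ or at $\Sigma'$.
\end{enumerate}
\end{proposition}

\section{Main Results: Competing with the Best Experiment}\label{sec:main}

\subsection{Formulation of the Estimator}

For integers $-N/2<k\le N/2$, let $\zeta_k:=ze^{2\pi jk/N}$ and $\lambda_k:=(1+|k|)^2$. Define the weighted Euclidean norms
\begin{align*}
\|G\|_z^2&:=\sum_k\lambda_k\|G(\zeta_k)\|^2\qquad(\deg G<N),\\
\|r\|_*&:=\max\Big\{\Big|\sum_iF_ir_i\Big|:\deg F<L,\ \|F\|_z\le1\Big\}.
\end{align*}
Given $\varepsilon>0$, let $(\hat h,\hat G)$ minimize
\begin{equation}\label{eq:est}
J(h,G):=\big(\|r(h,G)\|_*^2+\varepsilon^2\|G\|_z^2\big)^{1/2}
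\end{equation}
over $h\in\C^{n_y}$ and $G\in\mathcal G(v)$. Since $J^2$ is a positive definite quadratic form, the minimizer is unique and linear in $v$. The FRF estimate is defined by $\hat H(z)v:=\hat h$.

The size of the noise near $z$ is measured by
\[
\eta:=\max_k\frac{\|\hat E_k\|}{N\lambda_k},\qquad \hat E_k:=\sum_{t<N}E_t\zeta_k^{-t}.
\]

\begin{proposition}[Bound on Estimation Error]\label{prop:path}
Let Assumptions~\ref{ass:input} and~\ref{ass:state} hold. Suppose that every unit row vector equals $F(z)$ for a left annihilator with $\|F\|_z\le\beta_{\rm o}$, and every unit column vector equals $G(z)$ for a right annihilator with $\|G\|_z\le\beta_{\rm c}$, all of degree less than $L$. Then, for every noise sequence,
\begin{equation}\label{eq:path}
\|\hat H(z)-H(z)\|\le4\sqrt{n_f}\,\beta_{\rm o}\beta_{\rm c}\,(\varepsilon+\eta^2/\varepsilon).
\end{equation}
\end{proposition}

\begin{remark}[Relation to DRO]
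By \eqref{eq:noise} below, $\|r\|_*$ is $\|G\|_z$-Lipschitz in the output spectrum under a ground metric of the type in \cite{DHS}, with weights $1/(N\lambda_k)$. Hence $\sqrt2J$ bounds the worst expected residual over the Wasserstein ball of radius $\varepsilon$ about the averaged record.
\end{remark}

\subsection{FRF Error Analysis}

From now on, set
\[
\varepsilon:=\sigma\sqrt{\frac{n_un_y}{NQ}},\qquad
\mathcal R(z):=\big(\E\|\hat H(z)-H(z)\|^2\big)^{1/2}.
\]
The estimator uses only the data, $z$, $P$, and $\sigma$. In particular, it does not depend on the numbers $T$ and $\delta$ below.

\begin{theorem}[SISO Systems]\label{thm:siso}
Let $n_u=n_y=1$, let Assumption~\ref{ass:input} hold, and let $0<\delta\le1$. If $T\ge1$ and $N\ge(1+\delta)(T+P)$, then for all initial states, all $\sigma>0$, and all $z\in\mathcal Z$,
\begin{equation}\label{eq:siso}
\mathcal R(z)\le C_0\,\delta^{-6}\sqrt{\frac{n_fT}{N}\,\CRB_T^\star(z)}.
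\end{equation}
\end{theorem}

For $n_f=1$, there is thus a universal constant $C_1$ such that a sinusoid of length at least $C_1(T+P)$ gives a mean-square error no larger than the CRB of \emph{every} experiment of length $T$. No signal-to-noise threshold is needed, and the individual poles may be impossible to resolve.

\begin{theorem}[Multivariable Systems]\label{thm:mimo}
Let Assumptions~\ref{ass:input} and~\ref{ass:state} hold, and let $0<\delta\le1$. If $T\ge1$ and $N\ge(1+\delta)(2T+P)$, then for all $\sigma>0$ and $z\in\mathcal Z$,
\[
\mathcal R(z)\le C_0\,\delta^{-5}\,n_u\sqrt{n_y}\sqrt{\frac{n_fT}{N}\,\CRB_T^\star(z)}.
\]
\end{theorem}

\begin{remark}[Other Noise Laws]\label{rem:noise}
If the noise samples are only zero-mean and uncorrelated with variance at most $\sigma^2$, the same upper bounds hold for $\E\|\hat H(z)-H(z)\|$. The benchmark remains the Gaussian one. By \eqref{eq:path}, misjudging $\sigma$ by a constant factor changes only the constants.
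\end{remark}

\subsection{Limits of the Comparison}

A design that knows the poles can cover many frequencies with a few sinusoids. One might hope to learn such a design adaptively and so remove $\sqrt{n_f}$ from \eqref{eq:siso}. This is impossible even when the order is known to be two.

\begin{theorem}[Number of Frequencies]\label{thm:lines}
Let $z_1,\dots,z_{n_f}\in\T$ have distinct arguments in $(0,\pi)$. There are stable second-order SISO transfer functions $R_1,\dots,R_{n_f}$ and an integer $T_0$ such that:
\begin{enumerate}
\item[(i)] For each $m$ and $T\ge T_0$, one experiment of length $T$ has CRB at most $6\sigma^2/(QT)$ at all $z\in\T$, for every system $H=\theta R_m$ with real $\theta\ne0$.
\item[(ii)] For every experiment of any length $N$ and every estimator, there are $m$ and $\theta\ne0$ such that the mean error at $z_m$ for $H=\theta R_m$ is at least $\frac{\sigma}{12}\sqrt{n_f/(QN)}$.
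\end{enumerate}
\end{theorem}

The ratio $\sqrt{n_fT/N}$ in \eqref{eq:siso} is therefore optimal up to a constant for fixed $\delta$. To examine the length factor, let $p_1,\dots,p_n$ be the poles and set
\[
\tau:=\sum_{i=1}^n\tau_{p_i},\qquad \tau_p:=\frac{1+|p|}{|z-p|}.
\]

\begin{theorem}[Record Length]\label{thm:length}
Let $n_u=n_y=1$ and $0<\delta<1$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:input}, if $z\in\mathcal Z$ and $N\ge(1+\delta)(2\lceil\tau\rceil+P)$, then both $\mathcal R(z)$ and $\CRB_N^\star(z)^{1/2}$ are at most $C_0\delta^{-6}\sigma\sqrt{n_f/(NQ)}$.
\item[(ii)] For each $z\in\T$ there are $\gamma>0$ and stable systems with arbitrarily large $\tau$ such that $\Gamma_T\ge\gamma e^{\gamma\tau}$ whenever $T\le2(1-\delta)\tau$.
\end{enumerate}
\end{theorem}

Thus a small relative change in length can be worth an exponential factor in error. In particular, no design and estimator satisfy \eqref{eq:siso}, with any constant, if $1+\delta$ is replaced by a factor below one. To see this, take the systems in (ii) with $\delta$ small and $\tau$ large. Part (i) bounds the benchmark at a length slightly above $2\tau$, both for these systems and for their neighbours. Proposition~\ref{prop:lower}(ii) forces an exponentially larger error at any length up to $2(1-\delta)\tau$.

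\section{Analytical Case Study}\label{sec:case}

\subsection{A Slow First-Order Plant}

Let $H(\zeta)=b/(\zeta-p)$ with $b\ne0$ and $0<p<1$, and let $z=1$, so that $\tau=(1+p)/(1-p)$. The direction $\dot H=(\zeta-p)^{-2}$ gives $\Gamma_T\ge2/(T(1-p))^2$. A record much shorter than the time constant is therefore ill-conditioned under every input. A step with $N\ge4\lceil\tau\rceil$ has error $O(\sigma/\sqrt{NQ})$ from any initial state. Theorem~\ref{thm:siso} shows that the step is competitive in both regimes and at all lengths between them.

\subsection{The Fourth-Order Benchmark}

The plant studied in \cite{DHS} has poles near $0.843\pm0.447j$ and $-0.677\pm0.642j$. It is excited at the odd multiples of $\pi/28$, for which $P=27$. The table lists $\tau$ at three of these frequencies.
\begin{center}
\begin{tabular}{c|ccc}
$\omega$&$5\pi/28$&$13\pi/28$&$21\pi/28$\\\hline
$\lceil\tau\rceil$&$28$&$7$&$31$\\
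$2\lceil\tau\rceil+P$&$83$&$41$&$89$
\end{tabular}
\end{center}
The $56$ samples used there exceed the sufficient length of Theorem~\ref{thm:length}(i) between the resonances, but not near them, where \cite{DHS} reports error peaks. This is only a comparison of time scales: the estimators differ, and no simulations are reported here.

\section{Conclusion}\label{sec:end}

Under white Gaussian output noise of known variance, a fixed sinusoid and a least-squares estimator compete with the best experiment for a SISO frequency response value. The guarantee is uniform over systems, initial states, and noise levels. For $n_f$ frequencies on a periodic grid, the worst-case price of not knowing the system is of order $\sqrt{n_f}$, and a flat multisine attains it.

The constant $C_0$ and the powers of $\delta$ have not been optimized. It remains open whether the doubled length and the dimension factors in Theorem~\ref{thm:mimo} are necessary, and what replaces these results under process noise.

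\appendix

\subsection{Residual Identities and Lower Bounds}

\begin{pfof}{Lemma~\ref{lem:exact}}
For $G\in\mathcal G(v)$, the vectors $\xi_i=\sum_kX_{i+k}G_k$ satisfy $\xi_{i+1}=A\xi_i+Bvz^i$ for $i<L$. Solving this recursion gives
\begin{equation}\label{eq:resid}
r_i(h,G)=z^i(H(z)v-h)+CA^i\big(\xi_0-(zI-A)^{-1}Bv\big).
\end{equation}
A left annihilator removes the last term, which proves (i).

For (ii), we have $\deg(cG)\le P+L-1\le N-L$, so \eqref{eq:line} gives $cG\in\mathcal G(v)$. The matrices $\tilde X_t=\sum_lc_lX_{t+l}$ satisfy $\tilde X_{t+1}=A\tilde X_t+Bz^t$. Each $X_l$ is a polynomial in $A$ times $B$, and so is $(zI-A)^{-1}B$. Hence, for some polynomial $\phi$,
\[
\tilde X_t=(zI-A)^{-1}Bz^t+\phi(A)A^tB.
\]
The vector $\xi_0$ associated with $cG$ is then $\sum_k\tilde X_kG_k=(zI-A)^{-1}Bv$. Now apply \eqref{eq:resid}.
\end{pfof}

We use three standard facts \cite{Tsybakov}. First, by the chain rule, the Kullback--Leibler divergence between the data laws of systems with impulse responses $h$ and $h'$ is
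\begin{equation}\label{eq:KL}
\mathrm{KL}=\frac1{2\sigma^2}\,\E_h\sum_{\rm runs}\sum_t\|((h-h')*u)_t\|^2.
\end{equation}
Second, the total variation distance is at most $\sqrt{\mathrm{KL}/2}$. Third, if that distance is at most $1/2$ and the two target values are at distance $d$, then every estimator has mean error at least $d/4$ under one of the two laws.

\begin{pfof}{Proposition~\ref{prop:lower}}
Young's inequality gives $\mathcal I(\Theta)\le n_uQT\|\dot h\|_{1,T}^2/\sigma^2$ for real $\Theta$. Replacing a complex $\Theta$ by its real or imaginary part does not increase $\|\dot h\|_{1,T}$, and one of the two parts retains at least half of $\|\dot H(z)\|$. This proves (i).

It also gives a real $\Theta$ with $\|\dot h\|_{1,T}\le1$ and $\|\dot H(z)\|\ge\Gamma/3$. Obtain $\Sigma'$ by adding $\theta\Theta$ to the system matrices, with $\theta=\sigma/(2\sqrt{n_uQT})$. For small $\sigma$, this system is minimal, $\|h'-h\|_{1,T}\le2\theta$, and $\|H'(z)-H(z)\|\ge\Gamma\theta/4$. Then \eqref{eq:KL} is at most $1/2$, so one of the two mean errors is at least $\Gamma\theta/16$.
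\end{pfof}

\begin{pfof}{Proposition~\ref{prop:path}}
If $\deg F<L$ and $\deg G\le N-L$, discrete orthogonality and the Cauchy--Schwarz inequality give
\begin{align}
\Big|\sum_{i,l}F_iE_{i+l}G_l\Big|
&=\frac1N\Big|\sum_kF(\zeta_k)\hat E_kG(\zeta_k)\Big|\notag\\
&\le\eta\|F\|_z\|G\|_z.\label{eq:noise}
\end{align}
Fix a unit vector $v$ and its right annihilator $G$. By Lemma~\ref{lem:exact}(ii) and \eqref{eq:noise},
\[
J(\hat h,\hat G)\le J(H(z)v,cG)\le\sqrt{\eta^2+\varepsilon^2}\;4\sqrt{n_f}\,\beta_{\rm c}.
\]
For any of the given left annihilators $F$, Lemma~\ref{lem:exact}(i) and \eqref{eq:noise} yield
\begin{align*}
|F(z)(H(z)v-\hat h)|
&\le\beta_{\rm o}\big(\|r(\hat h,\hat G)\|_*+\eta\|\hat G\|_z\big)\\
&\le\beta_{\rm o}\sqrt{1+\eta^2/\varepsilon^2}\;J(\hat h,\hat G).
\end{align*}
Combine the two bounds and maximize over $F(z)$ and $v$.
\end{pfof}

With the chosen $\varepsilon$, the noise of Remark~\ref{rem:noise} satisfies $\E\|\hat E_k\|_{\rm F}^2\le N^2\varepsilon^2$. Hence $\E\eta^2\le\varepsilon^2\sum_k\lambda_k^{-2}\le2\varepsilon^2$. Gaussian noise also satisfies $\E\eta^4\le3\varepsilon^4\sum_k\lambda_k^{-4}\le4\varepsilon^4$. Thus \eqref{eq:path} gives
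\begin{equation}\label{eq:risk}
\mathcal R(z)\le12\sqrt{n_f}\,\beta_{\rm o}\beta_{\rm c}\,\varepsilon,
\end{equation}
and the same bound for the mean error in Remark~\ref{rem:noise}. It remains to construct annihilators of small norm.

\subsection{Construction of Annihilators}

For a pair $(A,C)$, let $\Gamma^{\rm o}\ge1$ be the least constant such that $\|\Phi(z)\|\le\Gamma^{\rm o}\|\phi\|_{1,T}$ for all $\Phi(\zeta)=d+C(\zeta I-A)^{-1}\xi$. Here $d$ and $\xi$ are complex vectors and $\phi$ is the impulse response of $\Phi$.

\begin{lemma}[Duality]\label{lem:dual}
If $\Gamma^{\rm o}<\infty$, every unit row vector $f$ equals $F(z)$ for a left annihilator $F$ of degree less than $T$ with
\[
\|F(\zeta)\|\le\Gamma^{\rm o}(1+T|\zeta-z|),\qquad|\zeta|\le1.
\]
\end{lemma}

\begin{pfof}{Lemma~\ref{lem:dual}}
By the Hahn--Banach theorem, there are rows $\psi_t$ with $\|\psi_t\|\le\Gamma^{\rm o}$ such that $f\Phi(z)=\sum_{t<T}\psi_t\phi_t$ for all $\Phi$. Taking $d=0$ gives
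\[
fC(zI-A)^{-1}=\sum_{t=1}^{T-1}\psi_tCA^{t-1}.
\]
Multiplying by $zI-A$ shows that $F(\zeta)=f-(z-\zeta)\sum_{t=1}^{T-1}\psi_t\zeta^{t-1}$ is a left annihilator. The other claims follow from this formula.
\end{pfof}

In the next two lemmas, $N\ge2$ and $1\le\ell\le N$ are integers, and
\[
\rho:=1-\frac1N,\quad \chi(\zeta):=1+\ell|\zeta-z|,\quad
\Pi(\zeta):=\frac1\ell\sum_{t<\ell}(\bar z\zeta)^t.
\]
Note that $\Pi(z)=1$ and $1+N|\zeta-z|\le(N/\ell)\chi$. On the closed unit disc, $|\Pi|\le\min\{1,2/(\ell|\zeta-z|)\}\le3/\chi$.

\begin{lemma}[Tapering]\label{lem:taper}
Let $g$ be a vector polynomial with $\deg g+5(\ell-1)\le N-2$ and $\|g\|^2\le\beta\chi^5$ on $|\zeta|=\rho$. Then $\|g\Pi^5\|_z^2\lesssim\beta(N/\ell)^3$.
\end{lemma}

\begin{pfof}{Lemma~\ref{lem:taper}}
Put $F=g\Pi^5$. Since $|\zeta_k-z|\ge4|k|/N$, we have $\lambda_k\lesssim1+N^2|\zeta_k-z|^2$. The polynomials $F$ and $(\zeta-z)F$ have degree less than $N$. By Parseval's identity, their mean squares over the grid are at most $\rho^{-2N}\le16$ times their mean squares over $|\zeta|=\rho$. With $\zeta=\rho e^{j\theta}$, it follows that
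\begin{align*}
\|F\|_z^2&\lesssim N\int_0^{2\pi}(1+N|\zeta-z|)^2\|F(\zeta)\|^2\,d\theta\\
&\lesssim N\beta(N/\ell)^2\int_0^{2\pi}\chi(\zeta)^{-3}\,d\theta.
\end{align*}
The last integral is $\lesssim1/\ell$, because $|\zeta-z|\ge\sqrt\rho\,|e^{j\theta}-z|$.
\end{pfof}

For a finite positive measure $\nu$ on $\T$, write $U^\nu(\zeta):=\int\log|\zeta-\xi|\,d\nu(\xi)$. The following lemma replaces $e^{U^\nu}$ by the modulus of a polynomial, at a cost that does not depend on the order $n$.

\begin{lemma}[Rounding]\label{lem:round}
Let $M:=|a|^2e^{2U^\nu}$. Suppose that $M(z)>0$ and
\begin{equation}\label{eq:major}
M(\zeta)\le\beta M(z)(1+N|\zeta-z|),\qquad\zeta\in\T.
\end{equation}
Then there is a multiple $g$ of $a$ with $\deg g\le n+\lceil\nu(\T)\rceil$, $g(z)=1$, and $|g|^2\lesssim\beta(N/\ell)^3\chi^5$ on $|\zeta|=\rho$.
\end{lemma}

\begin{pfof}{Lemma~\ref{lem:round}}
\emph{Step 1: Extension to the disc.} Let $\Lambda(\zeta)=1+N(1-\bar z\zeta)$. On the closed disc, $\Re(1-\bar z\zeta)\ge0$, so
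\[
|\Lambda(\zeta)|\le1+N|\zeta-z|\le\sqrt2\,|\Lambda(\zeta)|.
\]
The function $\log M-\log|\Lambda|$ is subharmonic near the closed disc. By the maximum principle, \eqref{eq:major} holds throughout the disc with $\sqrt2\beta$ in place of $\beta$.

\emph{Step 2: A family of polynomials.} Adding a uniform measure to $\nu$ leaves $U:=U^\nu$ unchanged on the closed disc. We may thus assume that $d=\nu(\T)$ is an integer. If $d=0$, take $g=a/a(z)$. Otherwise, write $\nu$ as the image of Lebesgue measure on $[0,d)$ under $t\mapsto e^{j\vartheta(t)}$, with $\vartheta$ nondecreasing and valued in $[0,2\pi]$. For $0\le\alpha<1$, let
\[
q_\alpha(\zeta):=\prod_{i=0}^{d-1}\big(1-\zeta e^{-j\vartheta(\alpha+i)}\big).
\]
Then $\int_0^1\log|q_\alpha(\zeta)|\,d\alpha=U(\zeta)$. Put $z_0=(1-1/\ell)z$. Since $U(z)$ and $U(z_0)$ are finite, we can fix $\alpha$ such that
\begin{equation}\label{eq:choice}
|q_\alpha(z)|e^{-U(z)}\ge|q_\alpha(z_0)|e^{-U(z_0)}>0.
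\end{equation}

\emph{Step 3: The rounding error lies in a half-plane.} Regard $\nu$ and $\nu_\alpha:=\sum_i\delta_{\vartheta(\alpha+i)}$ as measures on $[0,2\pi]$. The function $\Delta(\theta):=(\nu_\alpha-\nu)([0,\theta])$ takes values in $[-\alpha,1-\alpha]$ and vanishes at $2\pi$. In the open disc, define
\[
f(\zeta):=\int\log(1-\zeta e^{-j\theta})\,d(\nu_\alpha-\nu)(\theta),
\]
so that $|e^f|=|q_\alpha|e^{-U}$. Integration by parts gives
\[
\Im f(\zeta)=\frac12\int_0^{2\pi}\Delta(\theta)\Big(1-\frac{1-|\zeta|^2}{|e^{j\theta}-\zeta|^2}\Big)d\theta.
\]
The Poisson kernel is positive with integral $2\pi$, so $\Im f$ stays in an interval of length $\pi$. Hence a rotation $\Psi$ of $e^f$ has nonnegative real part.

Let $\varrho=|\zeta-z_0|/|1-\bar z_0\zeta|$. The Schwarz lemma gives $|\Psi(\zeta)-\Psi(z_0)|\le\varrho\,|\Psi(\zeta)+\overline{\Psi(z_0)}|$. For $|\zeta|=\rho$, this implies
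\[
\frac{|\Psi(\zeta)|}{|\Psi(z_0)|}\le\frac{1+\varrho}{1-\varrho}
\le\frac{4|1-\bar z_0\zeta|^2}{(1-|z_0|^2)(1-\rho^2)}\le\frac{4N}{\ell}\chi(\zeta)^2,
\]
where we used $|1-\bar z_0\zeta|\le\chi(\zeta)/\ell$.

\emph{Step 4: Conclusion.} Set $g=aq_\alpha/(a(z)q_\alpha(z))$. By \eqref{eq:choice} and Step 3,
\[
|g(\zeta)|^2\le16(N/\ell)^2\chi(\zeta)^4M(\zeta)/M(z),\qquad|\zeta|=\rho.
\]
Step 1 bounds the last ratio by $\sqrt2\beta(N/\ell)\chi(\zeta)$.
\end{pfof}

\subsection{Proofs of the Main Results}

\begin{pfof}{Theorem~\ref{thm:siso}}
By Proposition~\ref{prop:lower}(i), we may assume $\Gamma_T<\infty$. Write $H=b/a$ with $a,b$ coprime. The functions \eqref{eq:tangent} are $(\dot ba-b\dot a)/a^2$ with $\deg\dot a<n$ and $\deg\dot b\le n$. By coprimeness, the map $(\dot a,\dot b)\mapsto\dot ba-b\dot a$ is injective. Counting dimensions shows that these functions form the space
\begin{equation}\label{eq:space}
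\{q/a^2:\deg q\le2n\}.
\end{equation}
This is also the space of functions $\Phi$ for an observable single-output pair with characteristic polynomial $a^2$. For that pair, $\Gamma^{\rm o}=\Gamma_T$ and the left annihilators are the multiples of $a^2$. Lemma~\ref{lem:dual} therefore gives a polynomial $w=a^2q$ with
\begin{equation}\label{eq:w}
\deg w<T,\quad w(z)=1,\quad|w|\le\Gamma_T(1+T|\zeta-z|)\ \text{on }\T.
\end{equation}

To each zero $\xi$ of $q$, counted with multiplicity, assign a probability measure on $\T$: the point mass at $\xi$ if $|\xi|=1$, the Poisson measure of $\xi$ if $|\xi|<1$, and the Poisson measure of $1/\bar\xi$ if $|\xi|>1$. On $\T$, its potential equals $\log|\zeta-\xi|$ up to a constant. Let $\nu$ be \emph{half} the sum of these measures. Then $M$ is a positive multiple of $|w|$ on $\T$, so \eqref{eq:major} holds with $\beta=\Gamma_T$. Moreover,
\[
n+\lceil\nu(\T)\rceil=\lceil(\deg w)/2\rceil\le\lfloor T/2\rfloor.
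\]

Let $S=N-P-T$, a positive integer with $S\ge\delta N/2$, and let $\ell=\lceil S/10\rceil$. Then $N/\ell\le20/\delta$ and
\[
\lfloor T/2\rfloor+5(\ell-1)\le\lfloor(T+S-1)/2\rfloor=L-1\le N-2.
\]
Lemmas~\ref{lem:round} and~\ref{lem:taper} give a multiple $F=g\Pi^5$ of $a$ with
\begin{equation}\label{eq:F}
\deg F<L,\qquad F(z)=1,\qquad\|F\|_z^2\lesssim\beta\delta^{-6}.
\end{equation}
It is both a left and a right annihilator. By \eqref{eq:risk}, $\mathcal R(z)\lesssim\delta^{-6}\sigma\Gamma_T\sqrt{n_f/(NQ)}$. Proposition~\ref{prop:lower}(i) now gives \eqref{eq:siso}.
\end{pfof}

\begin{pfof}{Theorem~\ref{thm:mimo}}
Again assume $\Gamma_T<\infty$. Let $\Gamma^{\rm c}$ be the constant $\Gamma^{\rm o}$ of the pair $(A^\top,B^\top)$. A rank-one $\Theta$ in \eqref{eq:tangent} gives $\dot H=\Phi_1\Phi_2^\top$, where $\Phi_1$ and $\Phi_2$ are arbitrary functions from the definitions of $\Gamma^{\rm o}$ and $\Gamma^{\rm c}$. By causality and \eqref{eq:Gamma},
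\[
\|\Phi_1(z)\|\,\|\Phi_2(z)\|=\|\dot H(z)\|\le\Gamma_T\|\phi_1\|_{1,T}\|\phi_2\|_{1,T}.
\]
Hence $\Gamma^{\rm o}\Gamma^{\rm c}\le\Gamma_T$.

Let $S=N-P-2T\ge\delta N/2$ and $\ell=\lceil S/10\rceil$, so that $T+5(\ell-1)\le L-1\le N-2$. The left annihilators of Lemma~\ref{lem:dual} satisfy the hypothesis of Lemma~\ref{lem:taper} with $\beta=(\Gamma^{\rm o}N/\ell)^2$. Multiplying them by $\Pi^5$ gives $\beta_{\rm o}\lesssim\Gamma^{\rm o}\delta^{-5/2}$. By transposition, $\beta_{\rm c}\lesssim\Gamma^{\rm c}\delta^{-5/2}$. Then \eqref{eq:risk} gives
\[
\mathcal R(z)\lesssim\delta^{-5}\sigma\Gamma_T\sqrt{n_un_yn_f/(NQ)},
\]
and Proposition~\ref{prop:lower}(i) completes the proof.
\end{pfof}

\begin{pfof}{Theorem~\ref{thm:lines}}
For $0<\varrho<1$, let
\[
R_m(\zeta)=\frac{1-\varrho}{\zeta-\varrho z_m}+\frac{1-\varrho}{\zeta-\varrho\bar z_m}.
\]
On $\T$, each fraction has modulus at most one. As $\varrho\to1$, it tends to zero uniformly outside any neighbourhood of its peak. The $2n_f$ peaks are distinct, so we can fix $\varrho$ such that $|R_m(z_m)|\ge1/2$ and $\sum_m|R_m|^2\le2$ on $\T$.

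(i) We use the argument of \cite{KW}. The space \eqref{eq:space} for $\theta R_m$ does not depend on $\theta$. Let $g$ be a column of five basis functions with real coefficients. Choose a probability measure $\mu$ on $\T$ that maximizes $\det K$, where $K=\Re\int gg^*d\mu$. By Carath\'eodory's theorem, $\mu$ may be taken finitely supported. Differentiating towards a point mass gives $g^*K^{-1}g\le5$ on $\T$. Hence $|x^\top g(z)|^2\le5x^\top Kx$ for all $x\in\R^5$ and $z\in\T$.

Apply a multisine of mean power $0.9$ whose power spectrum is proportional to the symmetrization of $\mu$. It meets the energy constraint for large $T$. By stability, $\sigma^2/(QT)$ times its information matrix converges to $0.9K$. Since $5/0.9<6$, (i) follows.

(ii) This is the usual averaging argument for adaptive experiments; compare \cite{TBR}. Let $\theta=\sigma\sqrt{n_f/(8QN)}$. Let $\Prob_0$ and $\Prob_m^\pm$ be the data laws for $H=0$ and $H=\pm\theta R_m$. By \eqref{eq:KL}, $\mathrm{KL}(\Prob_0\|\Prob_m^\pm)$ does not depend on the sign, and Parseval's identity gives
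\[
\sum_m\mathrm{KL}(\Prob_0\|\Prob_m^\pm)\le\theta^2QN/\sigma^2=n_f/8.
\]
For some $m$, both $\Prob_m^\pm$ are therefore within total variation $1/4$ of $\Prob_0$, and within $1/2$ of each other. Their FRF values at $z_m$ differ by at least $\theta$. One of the mean errors is thus at least $\theta/4$, which proves (ii).
\end{pfof}

\begin{pfof}{Theorem~\ref{thm:length}}
We use the equilibrium measure from Lorentz's theory of incomplete polynomials \cite{ST}. For $\kappa>1$, let
\[
d\mu_\kappa(t)=\frac{\kappa}{\pi t}\sqrt{\frac{t-\kappa^{-2}}{1-t}}\,dt
\quad\text{on }I_\kappa:=[\kappa^{-2},1].
\]
By Stieltjes inversion,
\[
\frac1x+\int\frac{d\mu_\kappa(t)}{x-t}=\frac\kappa x\sqrt{\frac{x-\kappa^{-2}}{x-1}}.
\]
Hence $\mu_\kappa$ has mass $\kappa-1$. The function
\[
V_\kappa(x):=\log|x|+\int\log|x-t|\,d\mu_\kappa(t)
\]
is continuous on $\C\setminus\{0\}$, strictly increasing on $(0,\kappa^{-2}]$, and constant on $I_\kappa$.

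For a pole $p$, put $x_p(\zeta)=|\zeta-p|^2/(1+|p|)^2$. On $\T$ it has maximum $1$, and $x_p(z)=\tau_p^{-2}$. If $p\ne0$, it is an affine function of $\cos(\arg\zeta-\arg p)$. Each $t\in[\tau_p^{-2},1]$ then has preimages $\xi_\pm(t)\in\T$, and on $\T$,
\[
|x_p(\zeta)-t|=\frac{|p|}{(1+|p|)^2}\,|\zeta-\xi_+(t)|\,|\zeta-\xi_-(t)|.
\]

(i) If $\tau_p=1$, set $\nu_p=0$. Otherwise, let $\nu_p$ be the average of the images of $\mu_{\tau_p}$ under $\xi_+$ and $\xi_-$. In that case $2\log|\zeta-p|+2U^{\nu_p}(\zeta)$ equals $V_{\tau_p}(x_p(\zeta))$ on $\T$, up to a constant. In both cases, $\nu_p$ has mass $\tau_p-1$, and $|\zeta-p|e^{U^{\nu_p}(\zeta)}$ attains a positive maximum over $\T$ at $z$.

Thus $\nu=\sum_i\nu_{p_i}$ satisfies \eqref{eq:major} with $\beta=1$, and $n+\lceil\nu(\T)\rceil=\lceil\tau\rceil$. The last part of the proof of Theorem~\ref{thm:siso}, with $T=2\lceil\tau\rceil$, gives \eqref{eq:F} with $\beta=1$. The bound on $\mathcal R(z)$ follows from \eqref{eq:risk}.

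For the CRB, apply $s$ from rest and let $\dot H=q/a^2$. The sequence $\dot y=\dot h*s$ satisfies the difference equation with coefficient polynomials $a^2$ and $q$. Since $a^2$ divides $F^2$, this equation and \eqref{eq:line} give $\sum_{t<N}(cF^2)_t\,\dot y_t=\dot H(z)$. By Parseval's identity,
\[
\sum_t|(cF^2)_t|^2\le16n_f\|F\|_z^4/N.
\]
The Cauchy--Schwarz inequality then gives $\CRB_N^\star(z)\lesssim\delta^{-12}\sigma^2n_f/(NQ)$.

(ii) Let $p=\varrho z$ with $0<\varrho<1$. Take $H=1/a$, where $a=(\zeta-p)^m$ if $z=\pm1$, and $a=(\zeta-p)^m(\zeta-\bar p)^m$ otherwise. The ratio $\tau/m$ does not depend on $m$. As $\varrho\to1$, we have $\tau_p\to\infty$ and $\tau/(m\tau_p)\to1$. Fix $\varrho$ such that
\[
\kappa:=(1-\delta)\tau/m\in(1,\tau_p).
\]
Let $T\le2m\kappa$. We may assume $\Gamma_T<\infty$ and take $w$ from \eqref{eq:w}, so that $|w|\le3T\Gamma_T$ on $\T$.

The even trigonometric polynomial $|w(ze^{j\theta})|^2+|w(ze^{-j\theta})|^2$ equals $W(x_p(ze^{j\theta}))$ for a polynomial $W$ of degree at most $2m\kappa$. Since $(\zeta-p)^{2m}$ divides $w$, the monomial $x^{2m}$ divides $W$. Therefore $\log|W|-2mV_\kappa$ is subharmonic on $\C\setminus I_\kappa$ and bounded above near infinity. On $I_\kappa\subset x_p(\T)$ we have $|W|\le18T^2\Gamma_T^2$. The maximum principle gives
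\[
2=W(\tau_p^{-2})\le18T^2\Gamma_T^2e^{-2m\gamma_0},
\]
where $\gamma_0=V_\kappa(\kappa^{-2})-V_\kappa(\tau_p^{-2})>0$. Thus $\Gamma_T\ge e^{m\gamma_0}/(6m\kappa)$. Since $\tau$ is proportional to $m$, (ii) follows.
\end{pfof}

\end{document}
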